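\documentclass[12pt,tightenlines,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Onset of stationary entropy in kicked and randomly driven\\ chaotic open quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a Gaussian dynamical semigroup, the von Neumann entropy stops changing when diffusion and dissipation compensate each other. We determine when this happens, and at which entropy, if the semigroup is interrupted by smooth bounded nonlinear kicks that make the classical motion chaotic. The system has finitely many modes, is confined by damping, has nondegenerate noise, and feels a random unitary drive that obeys a transversality condition. Entropies are computed for each realization of the drive, and errors are estimated in the mean. For a fixed bath and a coherent initial state, we prove that the entropy equals $\min\{\lambda_+t,\frac D2\ln(1/\hbar)\}$ to leading order, uniformly in time. Here $\lambda_+$ is the sum of the positive Lyapunov exponents and $D$ is the Kaplan--Yorke dimension. Past the corner of this curve, all initial states of bounded energy have the same leading entropy. Before it, we find sharp upper and lower bounds, and these give the Holevo information of the evolution at every time. The hypotheses hold for a damped oscillator with strong nonresonant kicks and a Gaussian random force, also at zero temperature.
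\end{abstract}

\maketitle

\section{Introduction}

A quantum system coupled to a memoryless environment is subject to both noise and friction. For bosonic modes with a quadratic Hamiltonian and linear Lindblad operators, that is, for a Gaussian dynamical semigroup (GDS), Toscano, Bosyk, Zozor and Portesi~\cite{TBZP} separated the two effects in a quantum de Bruijn identity,
\begin{equation}
\label{eq:dB}
\frac{dS[\hrho_t]}{dt}=\Delta_t-\Psi_t .
\end{equation}
Here $S$ is the von Neumann entropy, $\Delta_t$ is a Fisher information weighted by the diffusion matrix, and $\Psi_t$ accounts for dissipation. They described stationarity as the balance of these terms. For Gaussian states, they also compared $S$ with the Shannon entropy of the Wigner function and located the balance through a Lyapunov equation for the covariance matrix.

The Hamiltonian does not appear in~\eqref{eq:dB}. The identity therefore still accounts for all entropy changes when the GDS is interrupted by nonlinear unitary kicks, as in the usual models of dissipative quantum chaos. The state is then far from Gaussian, and the covariance matrix no longer determines its entropy. When is the balance reached in such a system, and how much entropy has been produced by then?

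Two parts of the answer have been anticipated. Zurek and Paz~\cite{ZP} argued from the inverted oscillator that the entropy of an open chaotic system grows at a rate fixed by the Lyapunov exponents and not by the coupling to the bath. There is much numerical support for this~\cite{MS,MP,BPS}. Related laws are known for entanglement under quadratic Hamiltonians~\cite{BHY,DH} and for classical master equations~\cite{MaSa}. At long times, one expects the state to cover the classical attractor with resolution $\sqrt\hbar$~\cite{Brun,Ruelle99}. Accordingly, Griffith \textit{et al.}~\cite{GRCR} observed numerically that the stationary entropy is governed by an effective dimension.

On the rigorous side, Ledrappier and Young~\cite{LY} proved the Kaplan--Yorke formula~\cite{KY} for the dimension of the sample measures of sufficiently random diffeomorphisms. Their theorem is classical and concerns infinite time in the absence of diffusion. It is also known that diffusion keeps Lindblad and Fokker--Planck evolutions close far beyond the Ehrenfest time~\cite{HRR,GZ}. These results do not give the entropy of the quantum state.

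Here we obtain the entropy at all times. We consider a damped GDS with any number of modes, periodic nonlinear kicks with a positive Lyapunov exponent, and a random drive satisfying a transversality condition. The drive is unitary and we never average the state over it, so it adds no entropy by itself. For a fixed bath with nondegenerate noise and a coherent initial state, our result reads
\begin{equation}
\label{eq:law}
S[\hrho_t]\simeq\min\Big\{\lambda_+t,\ \frac D2\ln\frac1\hbar\Big\},
\end{equation}
to leading order and in the mean over the drive. The slope predicted by Zurek and Paz thus persists past the Ehrenfest time, without slowing down, until the entropy reaches the value set by the Kaplan--Yorke dimension $D$. It stays there at all later times. From that moment on, the same value holds for every initial state of bounded energy, however nonclassical. At earlier times we find the largest and smallest possible entropies, and hence the amount of information about the initial state that survives. The precise statements are Theorem~\ref{th:main} and Corollaries~\ref{cor:stat} and~\ref{cor:chi}. To our knowledge, the stationary von Neumann entropy, the time of its onset and the information curve have not been established before.

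Several tools are borrowed. The classical upper bounds adapt the covering arguments of Ruelle and Ledrappier~\cite{Ruelle78,Led81}. The lower bounds use Falconer's singular value estimate~\cite{Falconer} and the potential-theoretic method for randomly perturbed fractals~\cite{JPS}. The comparison of quantum and classical distributions rests on the smoothing mechanism studied in~\cite{TMD,HRR,GZ}. The main new ingredient is a time-dependent two-point potential with two different exponents, which captures both branches of~\eqref{eq:law} at once. An operator inequality for the Gaussian stage then extends the result to arbitrary states and unlimited times.

We proceed as follows. Section~\ref{sec:cl} introduces the model and solves the classical problem. Section~\ref{sec:q} states and proves the quantum theorem. In Sec.~\ref{sec:stat} we apply it to stationarity and to the loss of information, and we give examples. Section~\ref{sec:concl} contains our conclusions. The longer technical arguments are in Appendices~\ref{app:A}--\ref{app:C}.

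\section{Shannon entropy for a kicked Fokker--Planck equation}
\label{sec:cl}

\subsection{Model and hypotheses}
\label{sec:model}

The phase space is $\R^N$, with $N=2n$, points $x=(q,p)$ and symplectic matrix $\J$. Each period, labeled by an integer $t\geq1$, has three stages.

\emph{Kick.} We apply the time-one map $\kappa$ of the flow $\dot x=\J\nabla V(x)$. The real function $V$ has the form
\begin{equation}
\label{eq:V}
V(x)=\int e^{ik\cdot x}\,\nu(dk),
\end{equation}
where $\nu$ is a complex measure with finite absolute moments of all orders. Trigonometric polynomials and Schwartz functions are examples.

\emph{Bath.} An Ornstein--Uhlenbeck process with drift matrix $\A$ and diffusion matrix $\DD$ runs for a unit time. It sends $x$ to $e^{\A}x+Z$, where $Z$ is a centered Gaussian vector with covariance $Q=\int_0^1e^{s\A}\DD e^{s\A^\tp}ds$. We assume that, for a fixed constant $c_0$,
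\begin{equation}
\label{eq:Q}
c_0^{-1}\eps^2\leq Q\leq c_0\,\eps^2,\qquad 0<\eps\leq1,
\end{equation}
and we put $L=\ln(1/\eps)$.

\emph{Drive.} We apply $x\mapsto R_tx+\xi_t$. The pairs $(R_t,\xi_t)$ are independent and identically distributed. The matrix $R_t$ lies in a compact subset of the symplectic group and may be the identity. The vector $\xi_t$ is independent of $R_t$ and has a finite second moment and a bounded, everywhere positive density $\varphi$.

The function $V$, the matrix $\A$ and the law of the drive are fixed, while $\DD$ varies subject to~\eqref{eq:Q}. Constants $C,c>0$ may change from line to line but never depend on $\DD$, $\eps$, $\hbar$ or $t$. Without diffusion, one period is the map
\begin{equation}
f_t(x)=R_tF(x)+\xi_t,\qquad F=e^{\A}\circ\kappa .
\end{equation}
These diffeomorphisms are uniformly bi-Lipschitz and have bounded second derivatives. We write $f^T=f_T\circ\dots\circ f_1$ and denote Jacobian matrices by $\partial$. Our first two hypotheses are the following.

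\begin{itemize}
\item[(H1)] \emph{Confinement.} $\E\|R_1e^{\A}\|^2<1$, in the operator norm of some scalar product on $\R^N$.
\item[(H2)] \emph{Transversality.} Let $G$ be the matrix $\partial f^m(x)\,\partial F(x)^{-1}$, rescaled by a positive factor to have determinant one. For some $m\geq1$ and some $x$, the pair $(f^m(x),G)$ has a density on $\R^N\times\mathsf G$ with respect to Lebesgue times Haar measure. Here $\mathsf G$ is either $\mathrm{Sp}(N,\R)$ or $\mathrm{SL}(N,\R)$.
\end{itemize}

Since $\kappa(x)-x$ is bounded, (H1) and Minkowski's inequality give, in the norm of (H1),
\begin{equation}
\label{eq:mom}
(\E|x_t|^2)^{1/2}\leq\theta_0\,(\E|x_{t-1}|^2)^{1/2}+C,\qquad\theta_0<1,
\end{equation}
for the chain $x_t=f_t(x_{t-1})$. The same holds when the noise $Z$ is added. The chain is Feller and has a positive transition density. It therefore has a unique stationary law $\pi$, which is ergodic and equivalent to Lebesgue measure.

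Let $\sigma_1\geq\dots\geq\sigma_N$ denote singular values. By the subadditive ergodic theorem~\cite{Kingman}, there are constants $\lambda_1\geq\dots\geq\lambda_N$, the Lyapunov exponents, such that
\begin{equation}
\eta_T(x)=\max_i\big|\ln\sigma_i(\partial f^T(x))-T\lambda_i\big|
\end{equation}
satisfies $\eta_T(x)/T\to0$ almost surely, for almost every $x$. Also $\eta_T\leq CT$. The sum of the exponents is $\tr\A$, which is negative by (H1). Our last hypothesis is

\begin{itemize}
\item[(H3)] \emph{Chaos.} $\lambda_1>0$.
\end{itemize}

We assume (H1)--(H3) from now on. Examples are given in Sec.~\ref{sec:ex}.

\subsection{The two entropy curves}

Let $\Lambda$ be the piecewise linear function on $[0,N]$ with $\Lambda(j)=\lambda_1+\dots+\lambda_j$ at the integers. It is concave, with $\Lambda(0)=0$ and $\Lambda(1)>0>\Lambda(N)$. Its maximum is the sum $\lambda_+$ of the positive exponents, attained at their number $u$. Its unique zero $D\in(u,N)$ is the Kaplan--Yorke dimension. We define
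\begin{equation}
\label{eq:curves}
s_-(t)=\min\{\lambda_+t,\,DL\},\qquad
s_+(t)=\max_{D\leq\gamma\leq N}\{\gamma L+t\Lambda(\gamma)\},\qquad
t_*=\frac{DL}{\lambda_+}.
\end{equation}
We also need
\begin{equation}
\Lambda^*(a)=\max_{0\leq\gamma\leq N}\{\Lambda(\gamma)+a\gamma\}=\sum_i(\lambda_i+a)_+ ,
\end{equation}
and the number $a_*=-\lambda_{\lfloor D\rfloor+1}>0$, which is minus the right derivative of $\Lambda$ at $D$. By concavity, $s_+(t)=DL$ for $t\geq L/a_*$. Moreover $a_*D=\Lambda^*(a_*)\geq\Lambda^*(0)=\lambda_+$, so $t_*\geq L/a_*$. Hence
\begin{equation}
\label{eq:merge}
s_-(t)=s_+(t)=DL\qquad\text{for }t\geq t_* .
\end{equation}

The classical motion with noise is
\begin{equation}
\label{eq:chain}
X_t=f_t(X_{t-1})+R_tZ_t .
\end{equation}
For convenience, the $Z_t$ in~\eqref{eq:chain} are independent copies of $Z$ conditioned on $|Z|\leq\eps^{3/4}$. This event has probability at least $1-C\eps$, and the conditioning is removed in Appendix~\ref{app:B}. The law $\mu_0$ of $X_0$ may itself be random, provided that $(\mu_0,X_0)$ is independent of the drive and of the noise. We suppose that $\E|X_0|^2\leq E_0$, and constants may depend on $E_0$.

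Let $\omega$ stand for $\mu_0$ together with the whole drive, and let $\mu_t$ be the law of $X_t$ given $\omega$. For a discrete random variable $\alpha$, let $\iota(\alpha)$ be minus the logarithm of the probability, given $\omega$, of the value it takes. Let $[x]_r$ be the cube of the grid $r\mathbb Z^N$ that contains $x$, and put
\begin{equation}
\iota_t(r)=\iota([X_t]_r)=-\ln\mu_t([X_t]_r).
\end{equation}
The mean of $\iota_t(r)$ given $\omega$ is the Shannon entropy of $\mu_t$ at resolution $r$. The quantum argument needs control of $\iota_t$ itself, and not only of its mean.

\begin{proposition}
\label{prop:cl}
Assume (H1)--(H3) and let $\delta>0$. There is a constant $C$ such that, for all sufficiently small $\eps$ and all integers $1\leq t\leq t_*+1$:
\begin{itemize}
\item[(a)] $\E\dist\big(\iota_t(\eps),[s_-(t),s_+(t)]\big)\leq\delta L+C$.
\item[(b)] If $\mu_0$ is a fixed Gaussian law with covariance at most $\eps^2$, then $\E|\iota_t(\eps)-s_-(t)|\leq\delta t+C$.
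\item[(c)] If $\mu_0$ has a density bounded by $E_0$, then $\E|\iota_t(\eps)-s_+(t)|\leq\delta L+C$.
\end{itemize}
\end{proposition}

The next two subsections prove the upper and the lower estimates. Both use the following remark. Let $\eta_{t,T}$ be $\eta_T(X_t)$, computed with the drive of periods $t+1,\dots,t+T$. For $t\geq1$, the vector $X_t$ is independent of that part of the drive. Its unconditional density is at most $\|\varphi\|_\infty$, and its second moment is bounded by~\eqref{eq:mom}. So, for every $r$,
\[
\frac{\E\,\eta_{t,T}}T\leq\|\varphi\|_\infty\int_{|x|\leq r}\frac{\E\,\eta_T(x)}T\,dx+\frac C{r^2}.
\]
By dominated convergence,
\begin{equation}
\label{eq:eta}
\E\,\eta_{t,T}=o(T)\quad\text{as }T\to\infty,\text{ uniformly in }t\geq1,\ \eps\text{ and }\mu_0 .
\end{equation}

\subsection{Upper bounds}

\begin{lemma}
\label{lem:code}
Let $Y$ be a random vector and $\alpha$ a discrete random variable. Let the vector $y$ and the matrix $\Sigma\geq r^2$ be functions of $(\alpha,\omega)$. Then
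\[
\E\Big(\iota([Y]_r)-\iota(\alpha)-\tfrac12\ln\det(\Sigma/r^2)\Big)_+
\leq C+(N+1)\,\E\ln\big(1+|\Sigma^{-1/2}(Y-y)|\big),
\]
where $C$ depends only on $N$.
\end{lemma}

\begin{proof}
Let $P$ be the probability of the cube $[Y]_r$ given $(\alpha,\omega)$. Then $\iota([Y]_r)\leq\iota(\alpha)-\ln P$. Let $P'$ be the mass of the same cube under the probability density proportional to $(1+|\Sigma^{-1/2}(x-y)|)^{-N-1}$. Since $\E(P'/P)\leq1$, we have $\E(\ln P'-\ln P)_+\leq1$. Since $\Sigma\geq r^2$, the density varies by a bounded factor over a cube. Thus
$P'\geq c\,r^N(\det\Sigma)^{-1/2}(1+|\Sigma^{-1/2}(Y-y)|)^{-N-1}$, and the claim follows.
\end{proof}

Take first $\alpha$ constant, $y=0$ and $\Sigma=1$. Take next $\alpha=[X_t]_r$, $y$ its center and $\Sigma=r^2$. For $r'\leq r\leq1$ we obtain
\begin{equation}
\label{eq:trivial}
\E\big(\iota_t(r)-N\ln(1/r)\big)_+\leq C,\qquad
\E\big(\iota_t(r')-\iota_t(r)-N\ln(r/r')\big)_+\leq C .
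\end{equation}

We now follow a small cube for $T$ periods. We claim that, for $T$ large enough, there are constants $r_T\leq1\leq C_T$ such that
\begin{equation}
\label{eq:block}
\E\big(\iota_{t+T}(r')-\iota_t(r)-T\Lambda^*(a)\big)_+\leq\delta T
\end{equation}
whenever $t\geq1$, $0\leq a\leq|\lambda_N|$, $r\leq r_T$ and $r'=e^{-aT}r\geq C_T\eps$.

To see this, let $x$ be the center of $\alpha=[X_t]_r$. Let $y$ and $M$ be the value and the Jacobian of $f_{t+T}\circ\dots\circ f_{t+1}$ at $x$. Then $X_{t+T}-y=M(X_t-x)+e$, where $|e|$ is at most a $T$-dependent multiple of $r^2+\sum_{s=1}^T|Z_{t+s}|$. Choose $r_T$ small and $C_T$ large. Then $\E|e|\leq r'$, and the singular values of the Jacobians at $x$ and at $X_t$ agree within a factor two.

Apply Lemma~\ref{lem:code} at resolution $r'$ with $\Sigma=r^2MM^\tp+r'^2$. Its right side is bounded independently of $T$, and
\[
\tfrac12\ln\det(\Sigma/r'^2)=\tfrac12\sum_i\ln\big(1+e^{2aT}\sigma_i(M)^2\big)\leq T\Lambda^*(a)+N\eta_{t,T}+C .
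\]
Together with~\eqref{eq:eta}, this proves~\eqref{eq:block}.

Let $\eps\leq r_T/C_T$, and let $\tau\in[0,t]$ satisfy $a\tau\leq L$. Let $j\geq0$ be the largest integer with $jT\leq(\tau-1)_+$ and $C_T\eps e^{ajT}\leq r_T$. By maximality, $ajT\geq a\tau-C$. Apply~\eqref{eq:block} $j$ times, going backwards from time $t$ and resolution $C_T\eps$, and use~\eqref{eq:trivial} at both ends. The result is
\begin{equation}
\label{eq:upper}
\E\big(\iota_t(\eps)-N(L-a\tau)-\tau\Lambda^*(a)\big)_+\leq\delta\tau+C .
\end{equation}
We choose $(a,\tau)$ so that $N(L-a\tau)+\tau\Lambda^*(a)\leq s_+(t)$:
\begin{itemize}
\item If $t\geq L/a_*$, the choice $(a_*,L/a_*)$ gives $DL$.
\item If $L/|\lambda_N|\leq t\leq L/a_*$, the choice $(L/t,t)$ gives $\max_\gamma\{\gamma L+t\Lambda(\gamma)\}$. The maximum is attained in $[D,N]$, because $L/t\geq a_*$.
\item If $t\leq L/|\lambda_N|$, the choice $(|\lambda_N|,t)$ gives $NL+t\Lambda(N)$.
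\end{itemize}
Since $t\leq t_*+1$ and $\delta$ is arbitrary, the upper estimates in (a) and (c) follow.

For (b), iterate~\eqref{eq:block} with $a=0$ and $r=C_T\eps$, down to a time $t'\in[1,T]$. Let $y$ be the position at time $t'$ of the noiseless orbit of the mean of $\mu_0$. Then $\E|X_{t'}-y|\leq C\eps$, so Lemma~\ref{lem:code} with $\Sigma=r^2$ gives $\E\,\iota_{t'}(r)\leq C$. Hence $\E(\iota_t(\eps)-\lambda_+t)_+\leq\delta t+C$. This suffices, because $\lambda_+t\leq s_-(t)+\lambda_+$ for $t\leq t_*+1$.

\subsection{Lower bounds}

A lower bound on $\iota_t(\eps)$ says that two trajectories with the same drive and independent noises are rarely close. Fix $\gamma\in[D,N)$ and $B\in(0,\infty]$, and write $|v|_\eps=\max\{|v|,\eps\}$. We measure closeness by the potential
\begin{equation}
\label{eq:w}
\U_t=\int w_t(|x'-X_t|_\eps)\,\mu_t(dx'),\qquad
w_t(\varrho)=\min\big\{e^{t\Lambda(\gamma)}\varrho^{-\gamma},\ Be^{\lambda_+t}\varrho^{-u}\big\}.
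\end{equation}
At small separations, each of the two expressions in $w_t$ is almost conserved on average. The second one alone would grow exponentially on pairs that are far apart, and the minimum with the first prevents this.

\begin{lemma}
\label{lem:pot}
For every $\gamma\in[D,N)$ and $\delta>0$ there is a constant $C$ such that, for all sufficiently small $\eps$, all $B$ and all $t\geq0$,
\[
\E\ln(1+\U_t)\leq\E\ln(1+\U_0)+\delta t+C .
\]
\end{lemma}

The proof is in Appendix~\ref{app:A}. It is the only place where (H2) is used. Restricting the integral in~\eqref{eq:w} to the cube $[X_t]_\eps$ gives
\begin{equation}
\label{eq:lower}
\iota_t(\eps)\geq\ln w_t(\eps)-\ln(1+\U_t)-C .
\end{equation}

Take first $\gamma=D$ and $B=\eps^u$. Then $\U_0\leq1$ and $\ln w_t(\eps)=s_-(t)$. Therefore $\E(s_-(t)-\iota_t(\eps))_+\leq\delta t+C$ for every initial law, which completes (a) and (b).

For (c), take $B=\infty$. Since $\mu_0$ has a bounded density and $\gamma<N$, the potential $\U_0$ is bounded. Also $\ln w_t(\eps)=\gamma L+t\Lambda(\gamma)$. The maximum defining $s_+$ is attained at $D$ or at an integer, so finitely many values of $\gamma$ suffice. We replace the excluded value $N$ by $N-\delta$, with $\delta<N-D$, at a cost of at most $C\delta(L+t)$. This completes the proof of Proposition~\ref{prop:cl}.

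\section{Von Neumann entropy for kicked Gaussian dynamical semigroups}
\label{sec:q}

\subsection{The quantum evolution and its entropy}

Consider $n$ modes with $[\hat x_j,\hat x_k]=i\hbar\J_{jk}$. We write $\Op$ for Weyl quantization, $W_{\hrho}$ for the Wigner function, and $|x\rangle$ for the coherent state with mean $x$ and covariance $\hbar/2$. We call $\Tr(\hrho\,|\hat x|^2)$ the energy of $\hrho$.

Let $\mathcal L$ generate a GDS with drift matrix $\A$ and diffusion matrix $\DD$. On Wigner functions, $e^{\mathcal L}$ acts exactly as the bath stage of Sec.~\ref{sec:model}~\cite{TBZP}. We assume~\eqref{eq:Q} with
\begin{equation}
\label{eq:range}
0<\hbar\leq\eps^2\leq1 .
\end{equation}
In the notation of~\cite{TBZP}, $\DD=\hbar\operatorname{Re}\Gamma$, where $\Gamma$ is built from the Lindblad operators. A fixed bath with $\operatorname{Re}\Gamma>0$ thus corresponds to $\eps^2=\hbar$. This includes damping of all modes at zero temperature. Larger values of $\eps$ describe hotter baths.

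Let $\hat U=e^{-i\Op(V)/\hbar}$, and let $\hat T_t$ be the Gaussian unitary that implements $x\mapsto R_tx+\xi_t$. The state after $t$ periods is
\begin{equation}
\label{eq:evol}
\hrho_t=\mathcal G_t\big(\hat U\hrho_{t-1}\hat U^\dag\big),\qquad
\mathcal G_t(\hrho)=\hat T_t\,e^{\mathcal L}(\hrho)\,\hat T_t^\dag .
\end{equation}
It depends on the drive. The initial state may be random, but it must be independent of the drive. We subtract the entropy of one cell of side $\eps$ and put
\begin{equation}
\tilde S_t=S[\hrho_t]-n\ln(\eps^2/\hbar).
\end{equation}
For a fixed bath, $\tilde S_t=S[\hrho_t]$.

\begin{theorem}
\label{th:main}
Consider the evolution~\eqref{eq:evol} under (H1)--(H3). For all $\delta>0$ and $E_0>0$ there is a constant $C$ with the following property. For all $\hbar,\eps,\DD$ satisfying~\eqref{eq:Q} and~\eqref{eq:range}, every initial state of mean energy at most $E_0$, and every integer $t\geq1$:
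\begin{itemize}
\item[(a)] $\E\dist\big(\tilde S_t,[s_-(t),s_+(t)]\big)\leq\delta L+C$. In particular,
\begin{equation}
\label{eq:sat}
\E\,|\tilde S_t-DL|\leq\delta L+C\qquad\text{for all }t\geq t_* .
\end{equation}
\item[(b)] If $\hrho_0$ is a fixed coherent state, then $\E\,|\tilde S_t-s_-(t)|\leq\delta s_-(t)+C$.
\item[(c)] If $\hrho_0=\int P(x)|x\rangle\langle x|\,dx$ with a probability density $P\leq E_0$, then $\E\,|\tilde S_t-s_+(t)|\leq\delta L+C$.
\end{itemize}
\end{theorem}

Parts (b) and (c) show that neither end of the interval in (a) can be improved to leading order.

The mean energy stays bounded along the evolution. Indeed, $\hat U^\dag\hat x\hat U-\hat x$ is a time integral of unitary conjugates of $\Op(\J\nabla V)$, whose components have norm at most $\int|k|\,|\nu|(dk)$. Under $\mathcal G_t$, symmetrized second moments evolve as classical ones. So~\eqref{eq:mom} also holds for the quantum second moments.

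\subsection{From von Neumann to Shannon entropy}

Let $\mathcal N_\Sigma$ be the channel that applies a centered Gaussian random displacement with covariance $\Sigma$. Let $g_s$ be the centered Gaussian density with covariance $s$ times the identity. The Husimi function is $W_{\hrho}*g_{\hbar/2}$. Hence $q_{\hrho}=W_{\hrho}*g_{\eps^2}$ is the outcome density of a measurement. Let $p_{\hrho}$ be the distribution that it induces on the cubes of side $\eps$. We write $H$ for discrete and $h$ for differential Shannon entropy.

The noise covariance of $\mathcal G_t$ is $Q_t=R_tQR_t^\tp$. Fix a constant $\beta$ such that $\beta Q_t\geq2\eps^2$ for all admissible $R_t$ and $Q$.

\begin{lemma}
\label{lem:dom}
Let $\hrho$ be an output of $\mathcal G_t$ with finite energy, and let $\hrho^\sharp=\mathcal N_{\beta Q_t}(\hrho)$. Then $\hrho^\sharp$ is a mixture of coherent states, and
\begin{equation}
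\label{eq:dom}
\hrho\leq(1+\beta)^n\hrho^\sharp,\qquad
\big|S[\hrho]-n\ln(\eps^2/\hbar)-H[p_{\hrho}]\big|\leq C .
\end{equation}
\end{lemma}

\begin{proof}
The state $\mathcal N_\hbar(\hrho)$ is the mixture of coherent states weighted by the Husimi function of $\hrho$. Since $\beta Q_t\geq\hbar$, the state $\hrho^\sharp$ is also a mixture of coherent states.

We use the standard dilation of a Gaussian channel (see, e.g.,~\cite{CEGH}). With $M=R_te^{\A}$, the output quadratures are $M\hat x+\xi_t+\hat e$. The environment operators $\hat e$ have commutator matrix $i\hbar(\J-M\J M^\tp)$ and are in a centered Gaussian state $\hat\tau$ with covariance $Q_t$. A real linear change of the $\hat e$ turns $Q_t$ into the identity and splits them into $n$ pairs with commutators $ib_j$. Complete positivity gives $0\leq b_j\leq2$. If $b_j>0$, the pair is a mode in a thermal state with occupation $\bar n_j=1/b_j-1/2$. If $b_j=0$, it is a classical Gaussian vector in the plane.

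Displacing $\hat e$ displaces the output by the same vector. So $\hrho^\sharp$ is obtained by replacing $\hat\tau$ with the state $\hat\tau^\sharp$ whose covariance is $1+\beta$ times larger. For a thermal mode, $\bar n_j+1\leq\bar n_j^\sharp+1\leq(1+\beta)(\bar n_j+1)$. Comparing the two geometric distributions gives $\hat\tau_j\leq(1+\beta)\hat\tau_j^\sharp$. The entropy of a thermal mode lies between $\ln(\bar n+1)$ and $\ln(\bar n+1)+1$, so it increases by at most $1+\ln(1+\beta)$. Both bounds also hold for a classical pair. Taking products and applying the dilation proves the first inequality in~\eqref{eq:dom}.

The difference $S[\hrho^\sharp]-S[\hrho]$ is the Holevo information of the ensemble of displaced outputs. By data processing, it is at most that of the displaced environments. Therefore
\begin{equation}
\label{eq:hol}
S[\hrho^\sharp]\leq S[\hrho]+n\big(1+\ln(1+\beta)\big).
\end{equation}

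The Berezin--Lieb inequalities~\cite{Lieb,Wehrl} state that $S[\hrho]\leq h[W_{\hrho}*g_{\hbar/2}]-n\ln(2\pi\hbar)$, and that $S[\int P|x\rangle\langle x|dx]\geq h[P]-n\ln(2\pi\hbar)$ for a probability density $P$. Convolution does not decrease $h$, and random displacements do not decrease $S$. Taking $P=q_{\hrho}$, we get
\[
S[\hrho]\leq h[q_{\hrho}]-n\ln(2\pi\hbar)\leq S[\mathcal N_{\eps^2+\hbar/2}(\hrho)]\leq S[\hrho^\sharp].
\]
By~\eqref{eq:hol}, all four quantities agree up to a constant.

Finally, a vector $Y$ with density $q_{\hrho}$ is the sum of a Husimi-distributed vector $Y_0$ and an independent Gaussian with variance between $\eps^2/2$ and $\eps^2$. We always have $h[q_{\hrho}]\leq H[p_{\hrho}]+N\ln\eps$. Conversely,
\[
H[p_{\hrho}]\leq I(Y_0;Y)+H([Y]_\eps\,|\,Y_0)\leq h[q_{\hrho}]-N\ln\eps+C .
\]
This proves the second inequality in~\eqref{eq:dom}.
\end{proof}

The distribution $p_{\hrho_t}$ follows the classical chain for times much longer than $t_*$.

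\begin{lemma}
\label{lem:eg}
Let $\hrho_0$ be a mixture of coherent states, and let $\mu_0$ have density $W_{\hrho_0}$. Let $p^{\rm cl}_t$ be the law, given $\omega$, of $[X_t+\eps Y]_\eps$, where $Y$ is an independent standard Gaussian vector. Then $\|p_{\hrho_t}-p_t^{\rm cl}\|_1\leq Ct\eps$ for every realization of the drive.
\end{lemma}

The proof is in Appendix~\ref{app:B}.

\subsection{Proof of Theorem~\ref{th:main}}

We label cubes of side $\eps$ by their centers $c$. For nonnegative weights $r(c)$ of total mass at most one, put $H[r]=-\sum r\ln r$. Let $r_0(c)$ be the probability distribution proportional to $(1+|c|)^{-N-1}$. From $\sum r\ln(r_0/r)\leq1$ we get
\begin{equation}
\label{eq:Hr}
0\leq H[r]\leq NL\sum_cr(c)+C+C\sum_cr(c)|c| .
\end{equation}
With Lemma~\ref{lem:dom} and the energy bound, this proves the theorem when $\eps$ is bounded away from zero. It also proves (a) for $t=1$, since $s_-(1)\leq\lambda_+$ and $s_+(1)\geq NL-C$. From now on $\eps$ is small.

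\emph{A comparison inequality.} Let $p,p',p''$ be distributions on cubes with $p\leq C_1p'$, where $C_1\geq1$, and $\|p'-p''\|_1\leq C\eps(1+L)$. Let $I\subset[0,NL]$ be a closed interval, possibly a point. We claim that
\begin{equation}
\label{eq:transfer}
\dist(H[p],I)\leq C_1\sum_cp''(c)\dist\big(-\ln p''(c),I\big)+C+C\sum_cp(c)|c| .
\end{equation}

Put $\tilde p=\min\{p,C_1p''\}$ and $r=p-\tilde p$. Then $r\leq C_1(p'-p'')_+$, so $L\sum r\leq C$. The entropy $H[p]$ differs from $H[\tilde p]+H[r]$ by at most $\ln2$, and~\eqref{eq:Hr} bounds $H[r]$. Next,
\[
H[\tilde p]=\sum\tilde p\,(-\ln p'')+\sum\tilde p\ln(p''/\tilde p),
\]
and the last sum lies in $[-\ln C_1,1]$. In the first sum, replace $-\ln p''(c)$ by the nearest point of $I$. Since $\tilde p\leq C_1p''$, the change is at most the first term on the right of~\eqref{eq:transfer}. The resulting sum is within $NL\sum r$ of $I$. This proves the claim.

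We use it with $p''=p_t^{\rm cl}$. Lemma~\ref{lem:code}, applied in both directions with $\Sigma=\eps^2$, gives $\E|\iota([X_t+\eps Y]_\eps)-\iota_t(\eps)|\leq C$. Hence
\begin{equation}
\label{eq:transfer2}
\E\sum_cp^{\rm cl}_t(c)\dist\big(-\ln p_t^{\rm cl}(c),I\big)\leq\E\dist(\iota_t(\eps),I)+C .
\end{equation}

\emph{Part (a).} Let $t\geq2$. Put $t_0=\max\{1,t-\lceil t_*\rceil\}$ and $\tau=t-t_0$, so that $1\leq\tau\leq t_*+1$. Restart the evolution at time $t_0$ from the state $\hrho_{t_0}^\sharp$ of Lemma~\ref{lem:dom}, and let $\hrho'_t$ be the result at time $t$. Channels and measurements preserve operator inequalities, so $p_{\hrho_t}\leq(1+\beta)^np_{\hrho_t'}$.

The state $\hrho_{t_0}^\sharp$ is a mixture of coherent states. It has bounded mean energy and is independent of the later drive. So Lemma~\ref{lem:eg} and Proposition~\ref{prop:cl}(a) apply to the restarted evolution over $\tau$ periods. Use~\eqref{eq:transfer} and~\eqref{eq:transfer2} with $p=p_{\hrho_t}$, $p'=p_{\hrho'_t}$ and $I=[s_-(\tau),s_+(\tau)]$, and then Lemma~\ref{lem:dom}. We obtain
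\[
\E\dist\big(\tilde S_t,[s_-(\tau),s_+(\tau)]\big)\leq(1+\beta)^n\delta L+C .
\]
If $t_0=1$, then $|s_\pm(t)-s_\pm(\tau)|\leq C$. Otherwise $\tau\geq t_*$, and $s_\pm(t)=s_\pm(\tau)$ by~\eqref{eq:merge}. Since $\delta$ is arbitrary, (a) follows.

\emph{Parts (b) and (c).} For $t\geq t_*$, both reduce to~\eqref{eq:sat}. For $t<t_*$, use~\eqref{eq:transfer} and~\eqref{eq:transfer2} without restarting, with $p=p'=p_{\hrho_t}$ and $I=\{s_-(t)\}$ or $I=\{s_+(t)\}$. The Wigner function of $\hrho_0$ satisfies the assumption of Proposition~\ref{prop:cl}(b) or (c), respectively. In case (b), $s_-(t)=\lambda_+t$, so the error $\delta t$ has the required form. \hfill$\square$

\section{Stationarity and loss of information}
\label{sec:stat}

\subsection{Balance between diffusion and dissipation}

Under a random drive, stationarity is a statistical property. We call a random initial state \emph{stationary} if it is independent of the drive, has finite mean energy, and has the same law as $\hrho_1$. Such states exist by the Krylov--Bogolyubov argument. Indeed, the evolution is continuous in trace norm, the mean energy stays bounded, and the states below a given energy form a compact set. By~\eqref{eq:mom}, the mean energy of a stationary state is bounded independently of $\hbar$ and $\eps$. Taking $t\geq t_*$ in Theorem~\ref{th:main} gives the following.

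\begin{corollary}
\label{cor:stat}
Under the hypotheses of Theorem~\ref{th:main}, every stationary state $\hrho^S$ satisfies
\[
\E\,\Big|S[\hrho^S]-n\ln\frac{\eps^2}\hbar-D\ln\frac1\eps\Big|=o\Big(\ln\frac1\eps\Big)\qquad(\eps\to0).
\]
For a fixed bath, $S[\hrho^S]/\ln(1/\hbar)\to D/2$ in the mean as $\hbar\to0$.
\end{corollary}

The theorem also locates the onset of the balance in~\eqref{eq:dB}. The kicks and the drive are unitary, so the mean slope of $S[\hrho_t]$ over a time window is the time average of $\Delta_t-\Psi_t$. Take a coherent initial state and the window from $\lceil\alpha_1t_*\rceil$ to $\lceil\alpha_2t_*\rceil$, with fixed $0<\alpha_1<\alpha_2$. As $\eps\to0$, the slope converges in the mean to $\lambda_+$ if $\alpha_2\leq1$, and to zero if $\alpha_1\geq1$. On the time scale $L$, the imbalance is therefore a step function. Its height is independent of the diffusion matrix, which enters only through the position $t_*$ of the step.

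\subsection{Holevo information of the evolution}

Suppose that a sender who does not know the drive encodes a message in the initial state, and that a receiver who does know it gets the state at time $t$. Let $\Phi_t$ be the channel $\hrho_0\mapsto\hrho_t$. The single-use Holevo information is
\begin{equation}
\chi_t=\sup\ \E\Big(S[\Phi_t(\bar\sigma)]-\int S[\Phi_t(\hat\sigma_y)]\,P(dy)\Big),\qquad\bar\sigma=\int\hat\sigma_y\,P(dy).
\end{equation}
The supremum runs over all ensembles for which $\bar\sigma$ has energy at most $E_0$.

\begin{corollary}
\label{cor:chi}
Under the hypotheses of Theorem~\ref{th:main}, and for fixed $E_0>0$,
\[
\sup_{t\geq1}\big|\chi_t-s_+(t)+s_-(t)\big|=o(L)\qquad(\eps\to0).
\]
\end{corollary}

\begin{proof}
For the lower bound, use coherent states whose centers are uniformly distributed in the ball of radius $\sqrt{E_0/2}$. This ensemble is admissible for small $\eps$. Parts (b) and (c) of Theorem~\ref{th:main}, with a larger $E_0$ if necessary, evaluate the two terms.

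For the upper bound, apply part (a) to $\bar\sigma$ and to each $\hat\sigma_y$ of energy at most $E_0/\delta$. The remaining states have total weight at most $\delta$, and $\tilde S_t\geq-C$ for them by Lemma~\ref{lem:dom}. Hence $\chi_t\leq s_+(t)-s_-(t)+(N+2)\delta L+C$.
\end{proof}

To leading order, the information decays along a convex polygonal line and vanishes exactly at $t_*$. Squeezed or non-Gaussian encodings do no better than coherent states.

\subsection{Kicked oscillators}
\label{sec:ex}

Let all eigenvalues of $\A$ have negative real part, and let $\xi_t$ be a nondegenerate Gaussian vector, such as the net displacement produced by a fluctuating classical force. Appendix~\ref{app:C} verifies the hypotheses in two cases.

\begin{itemize}
\item[(i)] \emph{One mode with a random force only.} Let $n=1$, $R_t=1$ and $V=K\cos q$ with $K>0$. Assume the nonresonance condition $(e^{\A})_{12}\neq0$. Then (H1) and (H2) hold, and (H3) holds for large $K$.
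\item[(ii)] \emph{Any number of modes.} Let $R_t$ have a bounded density on $\mathrm{Sp}(N,\R)$, supported in any sufficiently small neighborhood of the identity. Then (H1) and (H2) hold for every $V$ of the form~\eqref{eq:V}. For $V=K\sum_j\cos q_j$, (H3) holds for large $K$.
\end{itemize}

For one mode the formulas become
\begin{equation}
D=1+\frac{\lambda_1}{|\lambda_2|},\qquad
t_*=\frac L{\lambda_1}+\frac L{|\lambda_2|},\qquad
\chi_t=\max\{2L-|\lambda_2|t,\ DL-\lambda_1t,\ 0\}+o(L).
\end{equation}
The first term of $t_*$ is the Ehrenfest time, after which a wave packet has macroscopic length. The second is the time that its first folds take to contract to the scale of the noise.

Hypothesis (H2) cannot be dropped. Take two uncoupled chaotic oscillators of type (i) with independent forces. The joint system satisfies (H1) and (H3). Choose the second kick so strong that the two saturation times differ. For a coherent initial state the total entropy is the sum of two curves $s_-$. It has two corners, so it does not obey~\eqref{eq:law}.

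\section{Conclusions}
\label{sec:concl}

For kicked and randomly driven Gaussian dynamical semigroups satisfying (H1)--(H3), we have found where and when diffusion and dissipation come into balance. To leading order, the stationary entropy is fixed by the Kaplan--Yorke dimension. A coherent state approaches it at the constant rate $\lambda_+$ and reaches it at the time $t_*$, by which all initial states of bounded energy have reached it too. The distance between the upper and lower entropy curves is the Holevo information that remains.

The results are limited to instantaneous nonlinear kicks, linear Lindblad operators and a random drive. They concern entropies, and we make no claim about convergence of states in trace norm. It remains to treat nonlinearities that act continuously and to find the width of the corner at $t_*$. Removing the random drive would require control of deterministic attractors of the kind asked for in the Kaplan--Yorke conjecture.

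\appendix

\section{Proof of Lemma~\ref{lem:pot}}
\label{app:A}

We estimate the change of $\U_t$ over a block of $\ell=m+T$ periods, with $m$ as in (H2). We fix $\delta$ first, then a large $T$, then a small $r_T$, and finally take $\eps$ small. In this appendix, $C$ may depend on $\gamma$ but not on $\delta$ or $T$. Constants $C_\delta$ do not depend on $T$, while $C_T$ and $c_T$ may depend on both. The \emph{past} consists of $\mu_0$, $X_0$, and the drive and noise up to time $t$. It determines $\mu_t$, $X_t$ and $\U_t$.

Let $X'$ start at time $t$ from a point $x'$, with the same drive as $X$ and an independent noise $Z'$. Write $\E'$ for the expectation over $Z'$ alone. Put $v_s=X'_{t+s}-X_{t+s}$ and $\zeta_s=R_{t+s}(Z'_{t+s}-Z_{t+s})$. Then
\begin{equation}
\label{eq:A1}
\U_{t+\ell}=\int\E'\,w_{t+\ell}(|v_\ell|_\eps)\,\mu_t(dx').
\end{equation}

\emph{Step 1: a crude bound.} The function $w_t$ is decreasing. It satisfies $w_t(\varrho/b)\leq b^Nw_t(\varrho)$ for $b\geq1$, and $w_{t+1}\leq e^{\lambda_+}w_t$. The bi-Lipschitz property gives
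$|v_0|_\eps\leq e^{C\ell}(1+\eps^{-1}\sum_s|\zeta_s|)\,|v_\ell|_\eps$. So, for any block length,
\begin{equation}
\label{eq:crude}
\U_{t+\ell}\leq e^{C\ell}\,\Theta\,\U_t,\qquad
\Theta=\E'\Big(1+\eps^{-1}\sum_{s=1}^\ell|\zeta_s|\Big)^N\geq1,\qquad\E\,\Theta\leq C\ell^N .
\end{equation}

\emph{Step 2: a good event.} Let $\vartheta$ be the $m$-fold product of the measure (law of $R_1$)$\,\otimes\,$(Lebesgue measure). It is a measure on paths $(R_s,x_s)_{s=1}^m$. To a path we attach the matrix
\[
G=\alpha^{-1}R_m\,\partial F(x_{m-1})\,R_{m-1}\cdots\partial F(x_1)\,R_1,\qquad\alpha=e^{(m-1)\tr\A/N}.
\]
Along a noiseless orbit this is the matrix in (H2). The law of that orbit has the positive density $\prod_s\varphi(x_s-R_sF(x_{s-1}))$ with respect to $\vartheta$. So, by (H2), the image of $\vartheta$ under $(x_m,G)$ is absolutely continuous on $\R^N\times\mathsf G$.

Restrict $\vartheta$ to the paths with all $|x_s|\leq r$. The image of this finite measure has an integrable density $j_r$. It vanishes outside $\{|x|\leq r\}\times\mathcal K$, for a fixed compact set $\mathcal K\subset\mathsf G$.

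Now evaluate $G$ on the noisy path $(R_{t+s},X_{t+s})_{s=1}^m$. Given the past and $Z_{t+1},\dots,Z_{t+m}$, this path has density at most $\|\varphi\|_\infty^m$ with respect to $\vartheta$. Define
\begin{align*}
\mathcal A_1&=\{|X_{t+s}|\leq r\text{ and }|Z_{t+s}|\leq r\eps\text{ for }1\leq s\leq m,\ \ j_r(X_{t+m},G)\leq j_0\},\\
\mathcal A_2&=\{\eta_{t+m,T}\leq\delta T\},\qquad\mathcal A=\mathcal A_1\cap\mathcal A_2 .
\end{align*}
The event $\mathcal A_1$ fails with probability at most $C/r^2+\|\varphi\|_\infty^m\int_{j_r>j_0}j_r$. We choose $r$, and then $j_0$, to make this at most $\delta$. By~\eqref{eq:eta}, $\mathcal A_2$ fails with probability at most $\delta$ when $T$ is large.

Under the same conditioning, the law of $(X_{t+m},G)$ restricted to $\mathcal A_1$ is at most
\begin{equation}
\label{eq:A3}
C_\delta\ (\text{Lebesgue measure on }\{|x|\leq r\})\otimes(\text{Haar measure on }\mathcal K).
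\end{equation}

\emph{Step 3: linearization.} Since the noise is truncated,
\begin{equation}
\label{eq:A4}
|v_\ell|\geq c_T|v_0|-C_T\eps^{3/4},\qquad|v_s|\leq C_T(|v_0|+\eps^{3/4})\quad(s\leq\ell).
\end{equation}
Expanding the maps along the trajectory $X$ gives $|v_\ell-v^{\rm lin}|\leq C_T(|v_0|+\eps^{3/4})^2$, where
\begin{equation}
v^{\rm lin}=M(G\tilde v+z)+z',\qquad\tilde v=\alpha\,\partial F(X_t)v_0 .
\end{equation}
Here $M$ is the product of the Jacobians along $X$ over the last $T$ periods. The vector $z$ is the sum of $\zeta_1,\dots,\zeta_m$, transported by the Jacobians to time $t+m$. The vector $z'$ is the sum of the remaining $\zeta_s$, transported to time $t+\ell$.

If $|v_0|\leq\eps^{2/3}$, the linearization error is at most $\eps$. If $\eps^{2/3}<|v_0|\leq r_T$ with $r_T$ small, it is at most $|v_\ell|$, by~\eqref{eq:A4}. In both cases $|v^{\rm lin}|\leq2|v_\ell|_\eps$. Therefore
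\begin{equation}
\label{eq:near}
w_{t+\ell}(|v_\ell|_\eps)\leq2^Nw_{t+\ell}(|v^{\rm lin}|)\qquad\text{if }|v_0|\leq r_T .
\end{equation}
If $|v_0|>r_T$, then $|v_\ell|\geq c_Tr_T/2$. Since $\Lambda(\gamma)\leq0$, the first expression in~\eqref{eq:w} gives
\begin{equation}
\label{eq:far}
w_{t+\ell}(|v_\ell|_\eps)\leq C_T\qquad\text{if }|v_0|>r_T .
\end{equation}

The matrix $M$ differs by at most $C_T\eps^{3/4}$ from the Jacobian along the noiseless orbit of $X_{t+m}$. So on $\mathcal A_2$,
\begin{equation}
\label{eq:sv}
|\ln\sigma_i(M)-T\lambda_i|\leq\delta T+\ln2\qquad(1\leq i\leq N).
\end{equation}

\emph{Step 4: averaging.} Work on $\mathcal A_1$, with everything fixed except $Z'$. Without truncation, $z$ would be Gaussian, with mean of norm at most $Cr\eps$ and covariance between $\eps^2/C$ and $C\eps^2$. Truncation at most doubles its density. So the density of $z$ is at most $C_\delta$ times that of a centered Gaussian vector $z_0$ with covariance $2C\eps^2$, a law that does not depend on the path. Under $\E'$, the vectors $z$ and $z'$ are independent.

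The quantities $M$, $z'$ and $\mathcal A_2$ depend on the first $m$ periods of the block only through $X_{t+m}$. By~\eqref{eq:A3}, we may therefore integrate over $G$ and $z_0$ while they are held fixed:
\begin{equation}
\label{eq:A9}
\E\big[1_{\mathcal A}\,\E'w_{t+\ell}(|v^{\rm lin}|)\,\big|\,\text{past}\big]\leq C_\delta\sup_{M,z'}\E_Y\,w_{t+\ell}(|MY+z'|).
\end{equation}
The supremum is over all vectors $z'$ and all matrices satisfying~\eqref{eq:sv}. The vector $Y$ is $G_0\tilde v+z_0$, where $G_0$ is independent of $z_0$ and follows the normalized Haar measure on $\mathcal K$.

For a unit vector $e$, the orbit map $G_0\mapsto G_0e$ is a submersion, because $\mathsf G$ acts transitively on nonzero vectors. So $G_0e$ has bounded support and a bounded density. The bounds are uniform in $e$, because the compact subgroup $\mathrm U(n)\subset\mathsf G$ is transitive on the sphere. Put $\varrho=|v_0|_\eps$, and note that $|\tilde v|$ is comparable to $|v_0|$. It follows that the projection of $Y$ on any $k$-dimensional subspace has density at most $C\varrho^{-k}$. For $|v_0|\geq\eps$ this comes from the first summand of $Y$, and otherwise from the second.

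Write $\sigma_i=\sigma_i(M)$. If $|MY+z'|\leq s$, the coordinate of $Y$ along the $i$th right singular vector lies in a fixed interval of length $2s/\sigma_i$. Using the indices with $\sigma_i\varrho>s$, we find
\begin{equation}
\Pr(|MY+z'|\leq s)\leq C\,\Pi(s),\qquad\Pi(s)=\prod_i\min\Big\{1,\frac s{\sigma_i\varrho}\Big\}.
\end{equation}

For $0<\theta<N$ and $k=\lfloor\theta\rfloor$, put $\sigma^{(\theta)}=\sigma_1\cdots\sigma_k\,\sigma_{k+1}^{\theta-k}$. Since $\min\{1,y\}\leq y^b$ for $0\leq b\leq1$, we have $s^{-\theta}\Pi(s)\leq\varrho^{-\theta}/\sigma^{(\theta)}$ for all $s$. This function is proportional to $s^{N-\theta}$ for $s<\sigma_N\varrho$ and to $s^{-\theta}$ for $s>\sigma_1\varrho$. Integrating it against $ds/s$ gives Falconer's estimate~\cite{Falconer} in the form
\[
\E_Y|MY+z'|^{-\theta}\leq C\Big(1+\ln\frac{\sigma_1}{\sigma_N}\Big)\frac{\varrho^{-\theta}}{\sigma^{(\theta)}}\leq CT\,e^{N\delta T-T\Lambda(\theta)}\varrho^{-\theta}.
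\]
We use this for $\theta=\gamma$ and for $\theta=u$, where $\Lambda(u)=\lambda_+$. The mean of a minimum is at most the minimum of the means, so
\begin{equation}
\label{eq:A11}
\E_Y\,w_{t+\ell}(|MY+z'|)\leq CT\,e^{N\delta T}\,w_t(|v_0|_\eps).
\end{equation}

\emph{Step 5: conclusion.} Take the part of~\eqref{eq:A1} with $|x'-X_t|\leq r_T$, multiply it by $1_{\mathcal A}/\U_t$, and call the result $\Xi$. By~\eqref{eq:near}, \eqref{eq:A9} and~\eqref{eq:A11}, $\E\,\Xi\leq C_\delta Te^{N\delta T}$. By~\eqref{eq:far}, $\U_{t+\ell}\leq\Xi\,\U_t+C_T$ on $\mathcal A$, where we take $C_T\geq1$. Outside $\mathcal A$ we use~\eqref{eq:crude}. In all cases,
\[
\U_{t+\ell}+C_T\leq(2+\Xi)\,\Theta\,e^{C\ell\,1_{\mathcal A^c}}\,(\U_t+C_T).
\]
Taking logarithms and using Jensen's inequality, we get
\[
\E\ln\frac{\U_{t+\ell}+C_T}{\U_t+C_T}\leq\ln\big(2+C_\delta Te^{N\delta T}\big)+\ln(C\ell^N)+2C\delta\ell .
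\]
For $T$ large, the right side is at most $C\delta\ell$. Sum this over consecutive blocks, and use~\eqref{eq:crude} for the last incomplete one. Since $\delta$ is arbitrary, the lemma follows. \hfill$\square$

\section{Proof of Lemma~\ref{lem:eg}}
\label{app:B}

Call a function $a$ \emph{regular} if $\|\partial^\alpha a\|_\infty\leq C_\alpha\eps^{-|\alpha|}$ for all multi-indices $\alpha$. We use the Calder\'on--Vaillancourt theorem~\cite[Theorem~4.23]{Zworski}: there is an $m_0$, depending only on $n$, such that
\begin{equation}
\label{eq:CV}
\|\Op(a)\|\leq C\sum_{|\alpha|\leq m_0}\hbar^{|\alpha|/2}\|\partial^\alpha a\|_\infty .
\end{equation}

The Weyl symbols of $e^{ik\cdot\hat x}\Op(a)$ and $\Op(a)e^{ik\cdot\hat x}$ are $e^{ik\cdot x}a(x\pm\hbar\J k/2)$. By~\eqref{eq:V}, the operator $\frac i\hbar[\Op(V),\Op(a)]-\Op(\J\nabla V\cdot\nabla a)$ therefore has the symbol
\[
\frac i\hbar\int e^{ik\cdot x}\Big[a\big(x+\tfrac\hbar2\J k\big)-a\big(x-\tfrac\hbar2\J k\big)-\hbar\,\J k\cdot\nabla a(x)\Big]\nu(dk).
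\]
For regular $a$, Taylor's formula bounds the derivatives of order $|\alpha|$ of this symbol by $C_\alpha\hbar^2\eps^{-3-|\alpha|}$. By~\eqref{eq:CV} and $\hbar\leq\eps^2$, the operator has norm at most $C\hbar^2\eps^{-3}\leq C\eps$.

Let $\kappa_s$ be the flow of $\J\nabla V$ and let $\hat U_s=e^{-is\Op(V)/\hbar}$. For $0\leq s\leq1$, the functions $a_s=a\circ\kappa_s$ are uniformly regular and satisfy $\partial_sa_s=\J\nabla V\cdot\nabla a_s$. So the $s$-derivative of $\hat U_s\Op(a_s)\hat U_s^\dag$ has norm at most $C\eps$. Integrating, we get
\begin{equation}
\label{eq:egorov}
\|\hat U^\dag\Op(a)\hat U-\Op(a\circ\kappa)\|\leq C\eps .
\end{equation}

Now let $a$ be any measurable function with $|a|\leq1$, and put $a^{(t)}=a*g_{\eps^2}$. For $s=t,\dots,1$, define
\[
b^{(s)}(x)=\E_Z\,a^{(s)}\big(R_s(e^{\A}x+Z)+\xi_s\big),\qquad a^{(s-1)}=b^{(s)}\circ\kappa,
\]
where $Z$ is the untruncated Gaussian noise. All these functions are bounded by one. By~\eqref{eq:Q}, the Gaussian average makes each $b^{(s)}$ regular, with constants that do not depend on $s$ or $t$.

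The adjoint of $\mathcal G_s$ maps $\Op(a^{(s)})$ exactly to $\Op(b^{(s)})$. Applying~\eqref{eq:egorov} $t$ times gives
\[
\Big|\int a\,q_{\hrho_t}\,dx-\int a^{(0)}W_{\hrho_0}\,dx\Big|=\Big|\Tr\big(\hrho_t\Op(a^{(t)})\big)-\Tr\big(\hrho_0\Op(a^{(0)})\big)\Big|\leq Ct\eps .
\]
The second integral is the mean of $a(X_t+\eps Y)$ for the chain~\eqref{eq:chain} with untruncated noise. Truncation changes it by at most $2t\Pr(|Z|>\eps^{3/4})\leq Ct\eps$. Taking $a$ constant on cubes proves the lemma. \hfill$\square$

\section{Verification of the hypotheses for kicked oscillators}
\label{app:C}

Since $\A$ is stable, $\|e^{\A}\|<1$ for some scalar product. This gives (H1) in both cases of Sec.~\ref{sec:ex}. In case (ii), (H2) holds with $m=1$, because then $G=R_1$ and $\xi_1$ has a density.

In case (i), take $m=4$. We have
\[
\partial\kappa=B(K\cos q),\qquad B(s)=1+sN_0,\qquad N_0=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
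\]
With $E=e^{\A-\tr\A/2}$ and $s_j=K\cos q_j$, the matrix in (H2) is $G=EB(s_3)EB(s_2)EB(s_1)$. The points $x_1,\dots,x_4$ of the orbit have a joint density, and hence so does $(s_1,s_2,s_3,x_4)$. It suffices to show that the map $(s_1,s_2,s_3)\mapsto G\in\mathrm{SL}(2,\R)$ has rank three almost everywhere.

Remove the left factor $EB(s_3)E$ and the right factor $B(s_2)EB(s_1)$ from the three partial derivatives. What remains are three conjugates of $N_0$. Their kernels are $E^{-1}l$, $l$ and $B(s_2)El$, where $l$ is the momentum axis. Nonresonance means that $El\neq l$, so these lines are distinct for all but one value of $s_2$. Three nonzero nilpotent $2\times2$ matrices with distinct kernels are linearly independent. This proves (H2).

For (H3), we use a simple form of the known fact that noise helps to bound Lyapunov exponents from below~\cite{BXY}. Start the noiseless chain from $\pi$, and let $e_t=(\delta q_t,\delta p_t)=\partial f^t(x_0)e_0$. This vector does not depend on $\xi_t$. Since $\xi_t$ is Gaussian, the first position coordinate $q$ of $x_t$ has a bounded density modulo $2\pi$, conditionally on $e_t$. Under that conditioning, $\E\ln|a+\cos q|\geq-C$ for all real $a$, with $C$ independent of $K$.

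In case (i), take $\delta q_0=1$. We have
\[
\delta q_{t+1}=(e^{\A})_{11}\delta q_t+(e^{\A})_{12}(\delta p_t+K\cos q_t\,\delta q_t),
\]
so $\E\ln|\delta q_{t+1}|\geq\E\ln|\delta q_t|+\ln K-C$.

In case (ii), let $\delta q$ and $\delta p$ be the components of $e_t$ in the first mode. Then $|e_{t+1}|\geq c\,|\delta p+K\cos q\,\delta q|$. Because of $R_t$, the direction of $e_t$ has a bounded density for $t\geq1$, so $\E\ln(|\delta q|/|e_t|)\geq-C$. Hence $\E\ln|e_{t+1}|\geq\E\ln|e_t|+\ln K-C$.

In both cases $\lambda_1\geq\ln K-C$, which is positive for large $K$.

\end{document}
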